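# Peer Prediction at a Posted Wage: Effortful Reviews Without Knowing the Prior or the Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction can reward honest and effortful reviews that nobody is able to verify. The H-DIPP mechanism of Srinivasan and Morgenstern does this for a hierarchy of review criteria, with two restrictions: (1) its payments must be tuned to the reviewers' prior and effort costs, and (2) its intended equilibrium is known to beat only the equilibria in which nobody works. We remove both. Our mechanism has one parameter, a wage $w$, and needs one paper and any $n\ge2$ reviewers. For every stochastically relevant prior with full support, and all private costs below $w$, completing every criterion and reporting truthfully is a strict equilibrium that pays exactly $w$ in expectation. In every equilibrium, a reviewer who sometimes skips a criterion or garbles a score has negative expected payment. Up to relabeling, the intended equilibrium is therefore the only individually rational one. At any fixed effort levels, the mechanism is also strictly truthful wherever any mechanism can be.

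## 1 Introduction

A conference that could observe its reviewers would have an easy contracting problem. It would post a wage above the cost of a careful review and pay it to those who did the work. In reality it sees only the reported scores. Srinivasan and Morgenstern (2021) address this with H-DIPP, in which reviewers forecast each other's scores on increasingly demanding criteria. They prove that it is strictly truthful and that suitable weights induce full effort. They leave open how to obtain the information needed to set those weights, and how the intended equilibrium compares with untruthful ones.

We show that the conference can reproduce the posted wage without that information. The process is as follows:

1. **Wage Announcement**: The conference posts a wage $w$ and makes each reviewer the auditor of one peer.
2. **Secret Offer**: Each reviewer may be privately offered a bonus for submitting a randomly chosen score vector.
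3. **Reviewing** (*unchanged*): Reviewers read the paper and submit scores.
4. **Forecasting**: Each reviewer answers fifteen numerical questions about her peers.
5. **Payment**: The auditor's answers set the terms of a bet on the reviewer's scores. They also trigger a fine if the offers would have influenced her.

Section 2 recalls H-DIPP, Section 3 presents our mechanism and results, Section 4 covers related work, and Section 5 discusses limitations.

**Main Contributions** (1) We extend strict truthfulness from the criteria that all reviewers completed to every criterion that any mechanism could strictly elicit, with no conditional independence assumption (Theorem 1). (2) We induce full effort at expected payment $w$, with no knowledge of the prior and with private costs and adaptive effort (Theorem 2). (3) We determine all individually rational equilibria, and show that the fully-informative one is best for every reviewer net of effort costs (Theorem 3). To our knowledge, no earlier single-task mechanism achieves (2) and (3) together.

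## 2 Background

H-DIPP uses three reviewers. On each criterion, reviewer $C$ forecasts reviewer $A$'s score before and after seeing reviewer $B$'s. The forecasts earn the log score, and $A$ earns the improvement from the first forecast to the second. The roles rotate, and the terms are weighted by hyperparameters.

### 2.1 Guarantees of H-DIPP

Srinivasan and Morgenstern assume a common prior with full support, conditional independence across criteria, and second-order stochastic relevance. They state three guarantees.

- **G1 Truthfulness**: At fixed effort levels, honest reporting on the criteria completed by all three reviewers is a strict equilibrium (their Theorem 1).
- **G2 Effort**: If the hyperparameters solve a certain linear program, full effort with honest reporting is a strict equilibrium (their Theorem 3). This is the *fully-informative equilibrium*.
- **G3 Participation**: With one more constraint, this equilibrium is individually rational and better than any zero-effort equilibrium (their Theorem 2).

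### 2.2 Limitations of H-DIPP

- **L1 Scope**: G1 says nothing about criteria that only some reviewers completed. It also needs a stronger independence assumption than the one stated (Appendix A).
- **L2 Calibration**: The linear program takes the prior and the costs as input, and no fixed hyperparameters work for all priors (Appendix B). It also ignores reviewers who decide when to stop based on what they have read.
- **L3 Other Equilibria**: G3 makes no comparison with equilibria involving partial effort, randomized effort, or coordinated misreporting.

Theorems 1, 2 and 3 address these in turn.

## 3 A Mechanism for Peer Review at a Posted Wage

**Summary** We call the mechanism Posted-Wage Peer Prediction (PWPP). A reviewer receives the wage together with a bet that has mean zero in every equilibrium. The stake is computed from her auditor's forecasts and grows as the correlation between reviewers weakens. This supplies the incentive to work, but it leaves the wage available to reviewers who shirk together.

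The secret offers close that gap. If no offer changes the distribution of a reviewer's report, and every report occurs, we show that she must follow one deterministic rule that produces every score vector. Such a rule has to read every criterion and discard nothing.

### 3.1 Setup

**Notation** There are $n\ge2$ risk-neutral reviewers, indexed modulo $n$. Reviewer $k+1$ is the *auditor* of reviewer $k$. Criterion $t\in[T]$ has a finite scale $\Sigma_t$ with at least two points. Let $\Sigma=\Sigma_1\times\dots\times\Sigma_T$ and $D=|\Sigma|$. Reviewer $k$'s effort-informed scores are $X_k=(X_k^1,\dots,X_k^T)\in\Sigma$, and her report is $\hat x_k\in\Sigma$. The subscript $-k$ denotes all the other reviewers.

**Criteria Hierarchy** Reviewer $k$ learns $X_k^1,X_k^2,\dots$ in order and may stop at any time, depending on what she has seen. Her effort ends when she submits her scores. Let $H_k$ be the prefix of $X_k$ that she has seen by then.

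A *plan* $s$ is a deterministic stopping rule together with a report for each stopping point. We write $s(x)$ for its report when $X_k=x$. There are finitely many plans. Stopping early sends at least two values of $X_k$ to the same report, so

$$\text{a plan with } s(\Sigma)=\Sigma \text{ is a permutation of }\Sigma\text{ and always completes all criteria.}\tag{1}$$

**Utility Function** A reviewer who completes $t$ criteria and is paid $r_k$ has utility $r_k-e_k(t)$.

**Mechanism Design Background** A strategy selects a plan and then answers the mechanism's questions. It may use everything the reviewer knows, as well as independent private randomness.

**Definition 1 (Equilibrium).** A Bayesian Nash equilibrium (BNE) is a strategy profile with integrable payments in which no reviewer gains by deviating. It is *strict* if every deviation that changes her effort, scores or answers with positive probability lowers her expected utility. It is *individually rational* if every reviewer's expected utility is nonnegative.

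**Definition 2 (Diligence).** Reviewer $k$ is *diligent* if, with probability one, she completes all criteria and reports $\pi_k(X_k)$, where $\pi_k$ is one fixed permutation of $\Sigma$.

### 3.2 Model Preliminaries

**Assumption 1 (Common Prior with Full Support).** The vector $X=(X_1,\dots,X_n)$ has a distribution $\mathbb P$ with full support on $\Sigma^n$, which is common knowledge among the reviewers.

**Assumption 2 (Stochastic Relevance).** For each $k$, distinct values of $X_k$ induce distinct conditional distributions of $X_{-k}$.

**Assumption 3 (The Wage Covers the Cost).** Each reviewer privately knows her cost function, and $0=e_k(0)\le\dots\le e_k(T)<w$. Cost functions are independent of each other and of $X$. Their distributions are arbitrary and are common knowledge among the reviewers.

The mechanism knows only $n$, $\Sigma$ and $w$. Assumption 2 is necessary for strict truthfulness at full effort under any mechanism, because score vectors that induce the same belief have the same best responses.

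### 3.3 Mechanism and Payments

> **Mechanism 1: PWPP**
>
> 1. For each $k$, draw an offer $Z_k$ uniformly from $\Sigma\cup\{\varnothing\}$ and show it only to $k$.
> 2. Collect the scores $\hat x_1,\dots,\hat x_n$ and keep them hidden.
> 3. Draw and publish a uniformly random *test* $\xi=(y,y',a,a',z)$, where $y,y'\in\Sigma^n$, $a,a'\in\Sigma$ and $z\in\Sigma\cup\{\varnothing\}$.
> 4. Collect simultaneous answers to the questions below.
> 5. Pay according to (2).
>
> All draws are independent.

**Reports** Each question asks for the expected value of a *target*, possibly given a *condition*. Answers lie in $[0,1]$. For reviewer $j$, who audits $k=j-1$, set $(v^0,v^1,v^2,v^3)=(y_k,a,a',y'_k)$.

| Answer | Target | Condition |
|---|---|---|
| $u_j$ | $\mathbf 1\{\hat x_{-j}=y_{-j}\}$ | none |
| $u'_j$ | $\mathbf 1\{\hat x_{-j}=y'_{-j}\}$ | none |
| $p_j^i$, $i=0,1,2,3$ | $\mathbf 1\{\hat x_k=v^i\}$ | none |
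| $o_j$ | $\mathbf 1\{\hat x_k=y_k,\ Z_k=z\}$ | none |
| $g_j^i$, $i=0,1,2$ | $u_k$ | $\hat x_k=v^i$ |
| $g_j^3$ | $u'_k$ | $\hat x_k=v^3$ |
| $h_j$ | $V_k$ | $\hat x_k=v^0$ |
| $m_j$ | $g_k^3$ | none |
| $d_j$ | $\mathbf 1\{j+1\text{ objects}\}$ | none |
| $d'_j$ | $d_k$ | none |

The seven answers $u,u',p^0,\dots,p^3,o$ are *first-order*, and the other eight are *higher-order*. The target $V_k$ is the average of $c(1-c)$ over $k$'s first-order answers $c$. Reviewer $j$ *objects* if

$$p_j^0=0\quad\text{or}\quad (D+1)\,o_j\ne p_j^0 .$$

An objection says that $k$ never reports $y_k$, or that her chance of doing so depends on her offer.

If $p_j^i=0$, the answers with condition $\hat x_k=v^i$ are recorded as $0$. An answer is *honest* if it is the expectation of the target given the reviewer's information and the condition. When the condition has probability zero, the honest answer is $0$. The *loss* $L_j$ is the sum of $(\text{answer}-\text{target})^2$ over those of $j$'s questions whose condition, if any, holds.

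**Payments** Let $j=k+1$, and read any fraction with denominator zero as $0$. Reviewer $k$ is paid

$$r_k=w+\mathrm{bet}_k+\mathrm{offer}_k-\mathrm{fine}_k+w\,(7D\,p_j^0h_j-L_k).\tag{2}$$

With threshold $\tau=(g_j^1+g_j^2)/2$ and stake $K=\dfrac{3wD^{2n+2}}{m_j\,|g_j^1-g_j^2|}$, the terms are

$$
\begin{aligned}
\mathrm{bet}_k&=K\operatorname{sgn}(g_j^0-\tau)\Big[\mathbf 1\{\hat x_k=y_k\}\big(\mathbf 1\{\hat x_{-k}=y_{-k}\}-\tau\big)-\big(\mathbf 1\{\hat x_j=y_j\}u_j-\tau p_j^0\big)\Big],\\
\mathrm{offer}_k&=2wD\,\mathbf 1\{Z_k=y_k\}\,\frac{\mathbf 1\{\hat x_k=y_k\}-p_j^0}{p_j^0},\\
\mathrm{fine}_k&=2wD(D+1)^2\,\mathbf 1\{d'_j>0\}.
\end{aligned}
$$

In the bet, the reviewer's scores commit her to one side of a wager on her peers' scores, and she is charged the auditor's valuation of that wager. The last term of (2) scores her forecasts and refunds her expected first-order loss. The answers $d$ and $d'$ ensure that even a very unlikely objection leads to a large expected fine.

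Reviewer $k$'s scores enter $r_k$ only through the bet and the offer. Her answers enter only through $L_k$.

### 3.4 Equilibria

Proofs are in Appendix C. We first hold effort fixed, as in G1.

**Theorem 1 (Strict Truthfulness).** *Suppose Assumption 1 holds and each reviewer $k$ completes a fixed number $t_k$ of criteria.*

*(a) Let $J_k\subseteq[t_k]$. If some mechanism, even one designed for $\mathbb P$, has a strict BNE in which each $k$ reports the criteria in $J_k$ truthfully, then so does PWPP.*

*(b) Suppose that, for each $k$, distinct values of her completed scores induce distinct beliefs about her peers' completed scores. Then PWPP has a strict BNE in which everyone reports all completed criteria truthfully.*

*All answers in these equilibria are honest.*

Now let reviewers choose their effort.

**Theorem 2 (Full Effort at the Posted Wage).** *Under Assumptions 1–3, completing all criteria, reporting truthfully and answering honestly is a strict BNE of PWPP. Each reviewer's expected payment is exactly $w$. The same holds for every profile in which all reviewers are diligent and answer honestly.*

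No smaller expected payment makes full effort individually rational for all the costs allowed by Assumption 3, even if effort is observable.

The next theorem covers all equilibria, including mixed and asymmetric ones.

**Theorem 3 (All Equilibria and Individual Rationality).** *Suppose Assumptions 1–3 hold.*

*(a) In every BNE of PWPP and for every $k$, either $k$ is diligent and $\mathbb E[r_k]\le w$, or $\mathbb E[r_k]\le -w$.*

*(b) The individually rational equilibria are exactly the profiles of Theorem 2. No BNE gives any reviewer higher expected utility than the fully-informative equilibrium. Every BNE not covered by Theorem 2 has strictly lower aggregate utility.*

**Remark 1.** The permutations $\pi_k$ act on whole score vectors. No mechanism that works for all our priors can exclude them, since reviewers with zero costs can imitate the truthful equilibrium of the relabeled prior. This is a standard obstruction (Kong and Schoenebeck, 2019), and the analysis of H-DIPP also sets permutations aside.

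## 4 Related Work

### 4.1 Information Elicitation without Verification

Miller et al. (2005) induce truthful reports and effort by scaling a proper scoring rule, using a known prior. Prelec (2004) and Zhang and Chen (2014) obtain truthfulness without knowing the prior by eliciting forecasts. Kong and Schoenebeck (2018b) and Schoenebeck and Yu (2020) also select among equilibria. The latter make truth-telling the best-paid equilibrium in aggregate for three heterogeneous agents. In these prior-free results signals are free, and nothing ensures that the reward for information covers its cost.

The hierarchical effort model comes from Kong and Schoenebeck (2018a). Their coefficients, like those of H-DIPP, are computed from the prior and the costs. Liu and Chen (2017) learn reward levels over repeated tasks. Yu and Zhang (2026) make truth-telling welfare-dominant net of costs, up to a cost tolerance. Their designer can sample the cheap signals and knows or estimates the expected scores.

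### 4.2 Contracts and Implementation

Several of our ingredients are borrowed. Zero-mean side bets are due to Crémer and McLean (1988), and Obara (2008) extends them to hidden actions. Our threshold wagers are the elementary scoring rules of Schervish (1989), and $L_k$ is the score of Brier (1950). The offer uses inverse-probability scaling, as in Radanovic et al. (2016). Terms that change equilibrium payments without changing incentives appear in Kong and Schoenebeck (2018b) and Schoenebeck and Yu (2020). The partitions in the proof of Theorem 1 are related to the measurability condition of Abreu and Matsushima (1992).

A designer could also ask agents to announce the prior and punish disagreement, in the spirit of Maskin (1999). That supports a good equilibrium, but does not by itself stop agents from agreeing on a false prior. Ma (1988) and Arya and Glover (1995) use messages and forecasts to eliminate shirking equilibria when output is observable and its distribution is known. Private random incentives appear in Rahman (2012) and Halac et al. (2021), and their link to mixed strategies goes back to Harsanyi (1973). What we add is the use of a peer's forecast of the response to such an incentive as a certificate of full effort.

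## 5 Discussion

PWPP costs at most $nw$ per paper in expectation, in every equilibrium. A reserve price of $nw$ in the submission auction of Srinivasan and Morgenstern would therefore fund the reviews on average. The results establish what is possible in this model, and several obstacles to practical use remain.

**Size of Payments** Realized payments can be negative and exponentially large in $T$. No mechanism satisfying Theorem 2 has payments bounded uniformly over priors (Proposition 1). With known costs and a longer questionnaire, the variance can be brought arbitrarily close to that of any mechanism that knows the prior (Theorem 4).

**Exact Beliefs** Objections are decided by an exact equality, and the questions may concern rare events. We make no claim about reviewers who forecast imprecisely.

**Unlisted Signals** As in H-DIPP, the criteria are all that a reviewer can learn about the paper. Reviewers with rich enough additional cheap signals could simulate an honest equilibrium (compare Gao et al., 2016).

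**Collusion** Theorem 3 covers coordination on any equilibrium. It does not cover binding agreements in which an auditor accepts a loss to benefit a peer.

## References

- Abreu, D. and Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: Incomplete information. Mimeo.
- Arya, A. and Glover, J. (1995). A simple forecasting mechanism for moral hazard settings. *Journal of Economic Theory*.
- Brier, G. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review*.
- Crémer, J. and McLean, R. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*.
- Gao, A., Wright, J. and Leyton-Brown, K. (2016). Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042.
- Halac, M., Lipnowski, E. and Rappoport, D. (2021). Rank uncertainty in organizations. *American Economic Review*.
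- Harsanyi, J. (1973). Games with randomly disturbed payoffs. *International Journal of Game Theory*.
- Kong, Y. and Schoenebeck, G. (2018a). Eliciting expertise without verification. *EC*. arXiv:1802.08312.
- Kong, Y. and Schoenebeck, G. (2018b). Equilibrium selection in information elicitation without verification via information monotonicity. *ITCS*. arXiv:1603.07751.
- Kong, Y. and Schoenebeck, G. (2019). An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM TEAC*.
- Liu, Y. and Chen, Y. (2017). Sequential peer prediction: Learning to elicit effort using posted prices. *AAAI*. arXiv:1611.09219.
- Ma, C. (1988). Unique implementation of incentive contracts with many agents. *Review of Economic Studies*.
- Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies*.
- Miller, N., Resnick, P. and Zeckhauser, R. (2005). Eliciting informative feedback: The peer-prediction method. *Management Science*.
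- Obara, I. (2008). The full surplus extraction theorem with hidden actions. *B.E. Journal of Theoretical Economics*.
- Prelec, D. (2004). A Bayesian truth serum for subjective data. *Science*.
- Radanovic, G., Faltings, B. and Jurca, R. (2016). Incentives for effort in crowdsourcing using the peer truth serum. *ACM TIST*.
- Rahman, D. (2012). But who will monitor the monitor? *American Economic Review*.
- Schervish, M. (1989). A general method for comparing probability assessors. *Annals of Statistics*.
- Schoenebeck, G. and Yu, F.-Y. (2020). Two strongly truthful mechanisms for three heterogeneous agents answering one question. *WINE*.
- Srinivasan, S. and Morgenstern, J. (2021). Auctions and peer prediction for academic peer review. arXiv:2109.00923.
- Yu, F.-Y. and Zhang, Y. (2026). Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719.
- Zhang, P. and Chen, Y. (2014). Elicitability and knowledge-free elicitation with peer prediction. *AAMAS*.

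## A Relationship to H-DIPP

The conditional independence assumption of Srinivasan and Morgenstern concerns pairs of reviewers:

$$I(X_{k'};X_k^t\mid X_k^{[t-1]})=I(X_{k'}^t;X_k^t\mid X_k^{[t-1]}).$$

Their proof of G1 uses it with the third reviewer's scores added to the conditioning. The following example shows that the difference matters.

Take two criteria with scores in $\{\pm1\}$, and let the scores $a,b,c$ of reviewers $A,B,C$ have distribution

$$\mathbb P(a,b,c)=\tfrac1{64}\Big(1+\tfrac18\big[(a_1-2a_2)b_1c_1+a_2b_2c_2\big]\Big).$$

This has full support. Any two reviewers are independent, so the pairwise assumption holds. The marginal on criterion $t$ is proportional to $1+a_tb_tc_t/8$, so second-order stochastic relevance holds too.

Against truthful peers, $A$'s first reported score affects her H-DIPP payment only through $\beta\log(1+\hat a_1b_1c_1/8)$, where $\beta$ is the hyperparameter on that term. If $a=(1,1)$, then $b_1c_1=1$ with probability $7/16$. Reporting $\hat a_1=-1$ gains $(\beta/8)\log(9/7)$, so truth-telling is not an equilibrium for any $\beta>0$.

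Each reviewer's scores can be read from the coefficients of her posterior. Hence our Assumption 2 holds, and Theorems 1–3 apply to this prior.

## B Additional Results

**Proposition 1 (Payments Must Scale with the Prior).** *Fix cost functions with $e_k(T)>0$. No mechanism with uniformly bounded payments has a fully-informative equilibrium for all priors satisfying Assumptions 1–2. Neither does H-DIPP with any fixed hyperparameters.*

For the next result, suppose the cost functions are fixed, known, and satisfy Assumption 3. Let $\mathcal P$ be a nonempty family of priors satisfying Assumptions 1–2. For each $\mathbb P\in\mathcal P$, let $\rho^{\mathbb P}:\Sigma^n\to\mathbb R^n$ be any payment rule that makes full effort with truthful scores a strict BNE.

A mechanism that also collects forecasts yields such a rule, by filling in the equilibrium forecasts and averaging over the mechanism's coins. Doing so does not increase the variance.

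**Theorem 4 (Variance in Payments).** *For each $\varepsilon>0$ there is one variant of PWPP such that, for every $\mathbb P\in\mathcal P$, Theorem 3(a) holds and the fully-informative profile is a strict BNE with*

$$\mathbb E[r_k]=w,\qquad \operatorname{sd}(r_k)\le\operatorname{sd}\big(\rho_k^{\mathbb P}(X)\big)+\varepsilon .$$

## C Proofs

Throughout, $j=k+1$.

**Lemma 1 (Honest Forecasts).** *Fix the strategies of $k$'s peers. Her honest answers are a function of $(H_k,\xi)$ that does not depend on her plan, cost or offer. They uniquely minimize her conditional expected loss. In every BNE, all answers are honest almost surely, and $r_k$ is almost surely bounded even if $k$ deviates.*

*Proof.* Let $\omega_\ell$ consist of reviewer $\ell$'s cost, offer and private randomness. Nobody sees another's reports, so the targets and conditions of $k$'s questions are functions of $(X_{-k},\omega_{-k},\xi)$. Given $\omega_k$, $\xi$ and $H_k=\eta$, the pair $(X_{-k},\omega_{-k})$ has its law conditional on $X_k$ beginning with $\eta$. This proves the first claim.

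Squared error is uniquely minimized by the conditional mean whenever the condition has positive probability. So every minimizer has honest answers $p^i$. Its answers to questions with null conditions are then recorded as $0$, which is also honest.

Reviewer $k$'s answers affect $r_k$ only through the bounded term $-wL_k$, so they are honest in equilibrium. All equilibrium answers therefore take finitely many values. A deviation by $k$ leaves $j$'s answers unchanged, so $r_k$ remains bounded. ∎

**Lemma 2 (Expected Payments).** *If all answers are honest, then*

$$\mathbb E[r_k]=w+\mathbb E[\mathrm{offer}_k]-\mathbb E[\mathrm{fine}_k]-w\,\mathbb E[L_k^{+}],$$

*where $L_k^+\ge0$ is $k$'s loss on the higher-order questions.*

*Proof.* Given $j$'s information, $K$, $\tau$ and $g_j^0$ are fixed. The conditional mean of $\mathbf 1\{\hat x=y\}$ is $\mathbf 1\{\hat x_j=y_j\}u_j$, and that of $\mathbf 1\{\hat x_k=y_k\}$ is $p_j^0$. So the bet has mean zero.

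An honest forecast $c$ of an indicator has expected loss $c(1-c)$. Hence $k$'s expected first-order loss is $7\,\mathbb E[V_k]$.

None of $k$'s first-order targets involves $y_k$, so $y_k$ is independent of $(\hat x_k,V_k)$. Therefore

$$\mathbb E[p_j^0h_j]=\mathbb E[\mathbf 1\{\hat x_k=y_k\}V_k]=\mathbb E[V_k]/D .$$

The refund in (2) thus cancels the first-order loss in expectation. ∎

Call a profile *revealing* if, for each $k$:

- she completes a fixed number of criteria, reports $\phi_k(H_k)$ for a fixed map $\phi_k$, and answers honestly;
- two prefixes have the same report if and only if they induce the same distribution of $\hat x_{-k}$.

Honest answers are well defined here. One determines the first-order answers, then $g,h,d$, and then $m,d'$.

**Lemma 3 (Cost of Misreporting).** *In a revealing profile, fix any value of $Z_k$ and a prefix with report $v$. Conditional on these, reporting any $v'\ne v$ lowers $k$'s expected payment by at least $w/\Pr[\hat x_k=v]$.*

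*Proof.* Let $\mathbb Q$ be the law of $\hat x$. By Assumption 1, its support is the product of the ranges of the maps $\phi_\ell$. Put $\nu_k(b\mid v)=\mathbb Q(\hat x_{-k}=b\mid\hat x_k=v)$ for $v$ in the range of $\phi_k$, and $\nu_k(\cdot\mid v)=0$ otherwise. The auditor's honest answers include

$$g_j^i=\nu_k(y_{-k}\mid v^i)\ \ (i\le2),\qquad m_j=\nu_{k-1}(y'_{-(k-1)}\mid y'_{k-1}),\qquad p_j^0=\mathbb Q(\hat x_k=y_k\mid \hat x_j).$$

In particular, $K$ and $\tau$ depend only on $(y_{-k},y',a,a')$.

Let $\mu$ be the least positive value of $m_j$, attained at $y'=y^*$. For all $c$ in the range of $\phi_k$ and $c'$ in the range of $\phi_j$, we have

$$\mathbb Q(\hat x_k=c\mid\hat x_j=c')\ge\mu,\qquad\text{and hence}\qquad\mathbb Q(\hat x_k=c)\ge\mu.\tag{3}$$

For $n=2$ this follows from the definition of $\mu$, since $j=k-1$. For $n\ge3$, the event $\{\hat x_k=c,\hat x_j=c'\}$ has probability at least $\mu$ given each possible value of $\hat x_{k-1}$. It therefore has probability at least $\mu$ unconditionally, which implies (3).

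If $k$ reports $v'$, the part of the bet that depends on her report has expectation

$$\frac1D\,\mathbb E\Big[K\operatorname{sgn}\big(\nu_k(y_{-k}\mid v')-\tau\big)\big(\nu_k(y_{-k}\mid v)-\tau\big)\Big].$$

For every test, the integrand is maximized by $v'=v$. For $v'\ne v$, choose $b$ with $\nu_k(b\mid v)\ne\nu_k(b\mid v')$. Such a $b$ exists because the profile is revealing, or because $\nu_k(\cdot\mid v')=0$.

The event $\{y_{-k}=b,\ a=v,\ a'=v',\ y'=y^*\}$ has probability $D^{-(2n+1)}$. On it, $\tau$ is the midpoint of $\nu_k(b\mid v)$ and $\nu_k(b\mid v')$. Misreporting then lowers the integrand by $K|g_j^1-g_j^2|=3wD^{2n+2}/\mu$. So the expected bet falls by at least $3w/\mu$.

The part of the offer that depends on her report is $2wD\,\mathbf 1\{Z_k=y_k=\hat x_k\}/p_j^0$. By (3), $p_j^0$ is zero or at least $\mu$, so this part has expectation in $[0,2w/\mu]$ for every report. The net loss is at least $w/\mu$, which is at least $w/\mathbb Q(\hat x_k=v)$ by (3). ∎

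### Proof of Theorem 1

Let $\Pi_k^0$ partition $k$'s prefixes of length $t_k$ into singletons. Put two prefixes in the same cell of $\Pi_k^{i+1}$ when they induce the same joint distribution of the peers' $\Pi^i$-cells.

Each step coarsens the partitions. This is clear for the first step. If $\Pi^i$ coarsens $\Pi^{i-1}$, then equal beliefs about $\Pi^{i-1}$-cells give equal beliefs about $\Pi^i$-cells, so $\Pi^{i+1}$ coarsens $\Pi^i$. The sequence therefore reaches a fixed point $\Pi$.

Pick one prefix from each cell of $\Pi_k$ and extend it arbitrarily to a vector in $\Sigma$. Let $\phi_k$ send the whole cell to that vector. Distinct cells receive distinct vectors, so with honest answers the profile is revealing. By Lemmas 1 and 3, it is a strict BNE at these effort levels.

The hypothesis of (b) says that $\Pi^1=\Pi^0$. Every cell is then a singleton, which proves (b).

For (a), let $\sigma$ be the given strict BNE of another mechanism. If that mechanism is interactive, regard a complete rule for responding to it as one action. Each prefix $\eta$ has a unique best action $\sigma_k(\eta)$.

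Suppose every $\sigma_\ell$ is constant on the cells of $\Pi_\ell^i$, as it is for $i=0$. Two prefixes in one cell of $\Pi_k^{i+1}$ then face the same distribution of peer actions, so they have the same best action. By induction, $\sigma_k$ is constant on the cells of $\Pi_k$.

Since $\sigma_k$ reports the criteria in $J_k$ truthfully, those scores are constant on each cell. Hence $\phi_k$ reports them truthfully too. ∎

### Proof of Theorem 2

Let each $k$ complete all criteria, report $\pi_k(X_k)$ and answer honestly. By Assumption 2, this profile is revealing.

Fix $k$'s cost and offer, and consider a deviation with plan $s$. Her answers use no more information about the paper than $X_k$, so by Lemma 1 her expected loss cannot fall.

Suppose $s(x)\ne\pi_k(x)$ for some $x$. Apply Lemma 3 conditionally on each value of $X_k$. No value yields a gain, and the value $x$ lowers her expected payment by at least

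$$\mathbb P(X_k=x)\cdot\frac{w}{\mathbb P(X_k=x)}=w.$$

She saves at most $e_k(T)<w$ in effort, so the deviation is strictly worse.

If instead $s(x)=\pi_k(x)$ for all $x$, then $s$ completes all criteria by (1). Only her answers can differ, and Lemma 1 makes any such change strictly worse. The profile is therefore a strict BNE.

Given $H_j$, the report $\hat x_k$ has full support and is independent of $Z_k$. So nobody objects, the fine is zero, and the offer has mean zero. Each higher-order target is determined by its condition and the test, so $L_k^+=0$. Lemma 2 gives $\mathbb E[r_k]=w$. ∎

### Proof of Theorem 3

Fix a BNE and a reviewer $k$. Answers are honest by Lemma 1. Write $p(v\mid H_j)=\Pr[\hat x_k=v\mid H_j]$. Whether $j$ objects depends only on $(H_j,y_k,z)$.

**Case 1: $j$ objects with positive probability.** Then $j$ objects at some value $(\eta,v,\zeta)$ of $(H_j,y_k,z)$ with $\Pr[H_j=\eta]>0$. By full support and the independence of $j$'s plan, $\Pr[H_j=\eta\mid H_k]>0$ whatever $k$ has seen.

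So whenever $(y_k,z)=(v,\zeta)$, we have $d_k>0$ almost surely, and hence $d'_j>0$. This event has probability $1/(D(D+1))$, which gives $\mathbb E[\mathrm{fine}_k]\ge2w(D+1)$.

Also $\mathrm{offer}_k\le2wD\,\mathbf 1\{\hat x_k=y_k\}/p_j^0$, which has mean at most $2wD$. By Lemma 2,

$$\mathbb E[r_k]\le w+2wD-2w(D+1)=-w.$$

**Case 2: $j$ almost surely does not object.** Every test has positive probability, and $Z_k$ is uniform and independent of $H_j$. So almost surely,

$$\Pr[\hat x_k=v\mid H_j,Z_k=\zeta]=p(v\mid H_j)>0\qquad\text{for all }v\in\Sigma,\ \zeta\in\Sigma\cup\{\varnothing\}.\tag{4}$$

The fine is zero, and by (4) the offer has mean zero. Lemma 2 gives $\mathbb E[r_k]\le w$. It remains to show that $k$ is diligent.

For a cost function $e$ and a plan $s$, let $C_e(s)\in[0,w)$ be the expected effort cost. Let $G(s)$ be the expectation of $r_k-\mathrm{offer}_k$ when $k$ uses $s$ and answers honestly. This does not depend on her cost or her offer. Put $U_e=G-C_e$ and

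$$f_v(s)=\sum_{x:\,s(x)=v}\lambda(x,v),\qquad \lambda(x,v)=2w\,\mathbb E\!\left[\frac{\mathbf 1\{X_k=x\}}{p(v\mid H_j)}\right]>0 .$$

Under plan $s$, the expected offer is $f_v(s)-2w$ if $Z_k=v$, and it is $0$ if $Z_k=\varnothing$.

Now let $e$ be $k$'s random cost function and $S$ her random equilibrium plan. Almost surely, $S$ maximizes $U_e$ when $Z_k=\varnothing$, and it maximizes $U_e+f_v$ when $Z_k=v$. Since $(S,Z_k)$ is independent of $(X_k,H_j)$, equation (4) gives

$$\mathbb E[f_v(S)\mid Z_k=\zeta]=2w\qquad\text{for all }v\text{ and }\zeta.\tag{5}$$

Let $O(e)$ be the set of plans that maximize $U_e$, and let $M_v(e)=\max_{s\in O(e)}f_v(s)$.

*Step 1: Almost surely, $S\in O(e)$ and $f_v(S)=M_v(e)$ for every $v$.*

When $Z_k=v$, every $s\in O(e)$ satisfies

$$U_e(S)+f_v(S)\ge U_e(s)+f_v(s)\ge U_e(S)+f_v(s),\tag{6}$$

so $f_v(S)\ge M_v(e)$. When $Z_k=\varnothing$, we have $S\in O(e)$, so $f_v(S)\le M_v(e)$. Since $e$ is independent of $Z_k$, these two bounds and (5) give $\mathbb E[M_v(e)]=2w$.

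It follows that $f_v(S)=M_v(e)$ almost surely when $Z_k=v$. Choosing $s$ in (6) to attain $M_v(e)$ then shows that $S\in O(e)$.

Thus $S\in O(e)$ under every offer, and so $f_v(S)\le M_v(e)$ for every $v$. Both sides have mean $2w$, so they are equal almost surely.

*Step 2: Almost surely, $S$ is a permutation and completes all criteria.*

Fix $v$. Since $\mathbb E[M_v(e)]=2w$, there are a cost function $e^*$ and a plan $s^*\in O(e^*)$ with $f_v(s^*)\ge2w$. For any $e$ and $s$, the inequality $U_{e^*}(s)\le U_{e^*}(s^*)$ gives

$$U_e(s)-U_e(s^*)\le\big(C_{e^*}(s)-C_e(s)\big)+\big(C_e(s^*)-C_{e^*}(s^*)\big)<2w .$$

When $Z_k=v$, optimality of $S$ therefore yields

$$f_v(S)\ge f_v(s^*)-\big(U_e(S)-U_e(s^*)\big)>0.$$

By Step 1 and the independence of $e$ and $Z_k$, we get $M_v(e)>0$ almost surely. Using Step 1 again, $f_v(S)>0$ under every offer, so $v$ is in the range of $S$. This holds for every $v$, and (1) applies.

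*Step 3: The permutation is always the same.*

For plans that complete all criteria,

$$U_e(s)=\sum_x\psi(x,s(x))-e(T).$$

Here $\psi(x,v)$ is $\mathbb P(X_k=x)$ times the expectation of $r_k-\mathrm{offer}_k$ when $k$ sees $x$, reports $v$ and answers honestly. Since $S\in O(e)$, each $S(x)$ maximizes $\psi(x,\cdot)$.

Suppose some $v\ne S(x)$ also maximized it. Changing $S(x)$ to $v$ would give a plan $s\in O(e)$ with

$$f_v(s)=f_v(S)+\lambda(x,v)>M_v(e),$$

which is impossible. So $\psi(x,\cdot)$ has a unique maximizer $\pi_k(x)$. This maximizer does not depend on the cost, the offer or the private randomness. Hence $S=\pi_k$ almost surely, and $k$ is diligent. This proves (a).

For (b), the profiles of Theorem 2 give each reviewer utility $w-\mathbb E[e_k(T)]>0$. By (a), a diligent reviewer gets at most this in any BNE, and any other reviewer gets at most $-w$. By Lemma 1, a BNE in which everyone is diligent is a profile of Theorem 2, up to null events. All three claims follow. ∎

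### Proof of Proposition 1

Let the criteria be independent. On each criterion, with probability $\delta\in(0,1)$ all reviewers receive the same uniform score. Otherwise they receive independent uniform scores. Assumptions 1–2 hold.

Reviewer $k$ can skip all the work, draw a uniform vector, and act as though it were $X_k$. This changes the joint law of the score vectors by at most $T\delta$ in total variation. If payments have absolute value at most $R$, she loses at most $2RT\delta$ and saves $e_k(T)$. For small $\delta$ the deviation is profitable.

In H-DIPP, all truthful forecasts tend to uniform distributions as $\delta\to0$. With fixed hyperparameters, the payments in this comparison therefore stay bounded, and the same argument applies. ∎

### Proof of Theorem 4

**Construction** For every fixed value of $y'\in\Sigma^n$, add a copy of the questions $u',p^3,g^3,m$. Define $V_k$ as the average over all first-order answers, and replace the $7$ in (2) by their number.

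The added answers $g_j^3$ and $m_j$ form two tables, which we read as $\mathbb P(y'_{-k}\mid y'_k)$ and $\mathbb P(y'_{-(k-1)}\mid y'_{k-1})$. At most one prior with full support fits both. Indeed, the ratio of the second to the first is $\mathbb P(X_k=y'_k)/\mathbb P(X_{k-1}=y'_{k-1})$, which determines the marginal of $X_k$ and hence the prior. Let $\hat{\mathbb P}$ be this prior if it exists and lies in $\mathcal P$. Otherwise let it be a fixed member of $\mathcal P$.

Make three changes to the payment:

1. Replace the bet by
$$\rho_k^{\hat{\mathbb P}}(\hat x)-\sum_{y':\,y'_j=\hat x_j}u'_j(y')\,\rho_k^{\hat{\mathbb P}}(y').$$
2. Scale the last term of (2) by a positive constant so that its absolute value is at most $\varepsilon/2$.
3. Multiply the offer by $\theta(\hat{\mathbb P})\in(0,1]$, where $\theta$ satisfies
$$\theta(\mathbb P)\cdot\frac{2wD}{\min_{x\in\Sigma^n}\mathbb P(x)}<\tfrac12\min\{\varepsilon,\gamma(\mathbb P)\}.$$
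Here $\gamma(\mathbb P)$ is the least utility loss from any reviewer's deviating plan under $\rho^{\mathbb P}$. It is positive because there are finitely many plans.

The new bet has mean zero given $j$'s information, so Lemmas 1 and 2 hold as before, with the rescaled loss.

**The fully-informative profile** Here $\hat{\mathbb P}=\mathbb P$, and the offer has absolute value below $\frac12\min\{\varepsilon,\gamma(\mathbb P)\}$ whatever $k$ reports. A deviating plan loses at least $\gamma(\mathbb P)$ on the bet and effort together. It gains less than that from the offer, and it cannot lower the expected forecasting loss. With Lemma 1, this gives strictness.

The mean payment is $w$, as in Theorem 2. The bet equals $\rho_k^{\mathbb P}(X)-\mathbb E[\rho_k^{\mathbb P}(X)\mid X_j]$, whose variance is at most that of $\rho_k^{\mathbb P}(X)$. The other random terms add at most $\varepsilon$ to the standard deviation.

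**Other equilibria** Case 1 of the proof of Theorem 3 is unchanged, since $\theta\le1$. In Case 2, $\theta(\hat{\mathbb P})$ is a positive function of $H_j$, and we insert it in the expectation defining $\lambda$. Then (5) and Step 1 hold with $2w\,\mathbb E[\theta]$ in place of $2w$.

The cost function is now fixed, so Step 1 directly gives $f_v(S)=M_v(e)=2w\,\mathbb E[\theta]>0$ for every $v$. This replaces Step 2, and Step 3 is unchanged. ∎
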